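\documentclass[11pt,oneside,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[A short proof of dynamical phase retrieval]
{A short proof of dynamical phase retrieval on finite graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $H_Q=\Delta_G+Q$ be a Schr\"odinger operator on a finite connected graph.
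Jaming and Mayeli proved that the moduli
\[
|e^{-itH_Q}u_0(j)|,\qquad 0\leq t\leq T,\ j\in V,
\]
determine $u_0$ up to a global phase when $H_Q$ satisfies three spectral
conditions, and that this is so for every real potential outside a proper
algebraic set.

We give short, self-contained proofs of both theorems. The three conditions
force a linear system, whose coefficients are polynomials in $Q$, to have only
the zero solution. The generic theorem therefore needs just one good potential,
and a parameter count provides it. No perturbation series or sum over paths
is used.
\end{abstract}

\maketitle

\section{Introduction}

The moduli of the coordinates of a vector say nothing about their phases. Once
the vector evolves under a known real symmetric matrix $H$, its coordinates
interfere, and one may hope that the functions
\[
t\longmapsto |e^{-itH}u_0(j)|,\qquad j=1,\ldots,n,
\]
identify $u_0\in\C^n$ up to a constant of modulus one. Jaming and Mayeli
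\cite{JM} gave a spectral criterion for this, and showed that a generic
Schr\"odinger operator on any connected graph meets it. The purpose of this
paper is to simplify the proofs of these two results.

\subsection{Background and motivation}

The question descends from Pauli's problem of recovering a wave function from
its position and momentum distributions \cite{Pa}. Jaming \cite{Ja} studied a
version in which the modulus of a free Schr\"odinger wave on the line is
observed over time. Uniqueness on the line in the presence of a potential was
recently obtained by Pineau, Ramos and Taylor \cite{PRT}. The problem on finite
graphs was introduced in \cite{JM}.

On a graph, the delicate point is to control the zeros of the eigenvectors when
only the potential may vary. In \cite[Proposition~3.6]{JM}, the eigenvectors are
expanded at large coupling. The leading term of a coordinate is a sum over
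shortest paths, and the potential is ordered so that this sum cannot cancel.
Lindblad and Guerrero \cite[Theorem~1.2]{LG} had earlier obtained generic
non-vanishing from Kato--Rellich series and a similar sum over paths. When the
edge weights may vary as well, Alon and Goresky \cite[Lemma~6.1]{AG} argue by
counting dimensions. We will see that a count of this kind also works with the
edge weights fixed, because the eigenvalue equation can be solved for the
potential.

\subsection{Problem setting}

Let $G=(V,E)$ be a finite simple graph with $V=\{1,\ldots,n\}$, and write
$j\sim k$ for adjacency. For a potential $Q\in\R^V$ and $u\in\C^V$, put
\[
\Delta_Gu(j)=\sum_{k\sim j}\bigl(u(j)-u(k)\bigr),
\qquad
H_Qu(j)=\Delta_Gu(j)+Q(j)u(j).
\]
Fix $T>0$ and a real symmetric $n\times n$ matrix $H$. In the terminology of
\cite{JM}, two vectors $u_0,v_0\in\C^V$ are \emph{partners} if
\[
|e^{-itH}u_0(j)|=|e^{-itH}v_0(j)|
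\qquad\text{for all }t\in[0,T],\ j\in V,
\]
and \emph{trivial partners} if $v_0=cu_0$ with $|c|=1$. The matrix $H$
\emph{does Schr\"odinger phase retrieval} when it admits only trivial partners.

\begin{problem}[\cite{JM}]
For which graphs $G$ and potentials $Q$ does $H_Q$ do Schr\"odinger phase
retrieval?
\end{problem}

\subsection{The measurements as a linear system}

For $X$ in the space $M_n(\C)$ of complex $n\times n$ matrices, let
$\ad_HX=HX-XH$. Both proofs concern the subspace
\begin{equation}\label{eq:N}
\cN(H)=\bigl\{X\in M_n(\C):\ (\ad_H^mX)_{jj}=0
\text{ for all }m\geq0,\ j\in V\bigr\}.
\end{equation}
As we check below, it contains $u_0u_0^*-v_0v_0^*$ whenever $u_0,v_0$ are
partners.

This point of view is borrowed. Replacing $u_0$ by $u_0u_0^*$ is the usual
lifting in phase retrieval \cite{BBCE,CSV}. In control theory, $\cN(H)$ is
called the unobservable subspace, and examining it through eigenvectors is the
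Popov--Belevitch--Hautus test \cite{Ha}. Peruzzo, Grigoletto and Ticozzi
\cite{PGT} apply these notions to quantum tomography, together with the
principle that observability for one value of a parameter implies
observability for generic values. We prove the little that we need of this
theory.

\subsection{Main results}

Let $(\phi_k)_{k=1}^n$ be a real orthonormal eigenbasis of $H$, with
$H\phi_k=\lambda_k\phi_k$. The conditions of \cite{JM} are as follows.
\begin{itemize}
\item[$B_2$:] If $\lambda_j+\lambda_k=\lambda_{j'}+\lambda_{k'}$, then
$\{j,k\}=\{j',k'\}$. Repeated indices are allowed.
\item[(I):] The matrix $\bigl(\phi_k(j)^2\bigr)_{j,k=1}^n$ is invertible.
\item[(S):] For all $k,\ell$, there is a $j$ with $\phi_k(j)\phi_\ell(j)\neq0$.
\end{itemize}
Under $B_2$ the eigenvalues are simple, so that (I) and (S) do not depend on
the choice of the basis. The next two statements contain Theorems~1.5 and~1.6
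of \cite{JM}, including the extension of the first to all real symmetric
matrices and the algebraic form of the second.

\begin{theorem}\label{thm:main}
Let $H$ be a real symmetric matrix satisfying $B_2$, \textup{(I)} and
\textup{(S)}. Then $\cN(H)=\{0\}$, and $H$ does Schr\"odinger phase retrieval
for every $T>0$.
\end{theorem}

\begin{theorem}\label{thm:generic}
For every connected graph $G$, there is a nonzero polynomial $P$ in $n$
variables, with integer coefficients, such that $H_Q$ does Schr\"odinger phase
retrieval for every $T>0$ whenever $P(Q)\neq0$. In particular, this holds for
Lebesgue-almost every $Q\in\R^V$.
\end{theorem}

Besides linear algebra, the proofs use three standard facts. Simple eigenvalues
of a real symmetric matrix, and their spectral projections, depend continuously
on the matrix \cite[Chapter~II, \S5]{Ka}. A smooth map from an open subset of
$\R^{n-1}$ to $\R^n$ has an image of measure zero. The zero set of a nonzero
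polynomial has measure zero.

\subsection{Organization of the paper}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:proofmain}, and
Theorem~\ref{thm:generic} in Sections~\ref{sec:zeros}
and~\ref{sec:proofgeneric}. The remaining material is not needed for these
proofs. Section~\ref{sec:explicit} recovers the genericity of the three
conditions and gives an explicit potential. Section~\ref{sec:obstructions}
determines all obstructions under $B_2$, and Section~\ref{sec:conclusion}
discusses the limits of the method.

\subsection*{Main contributions}
The two uniqueness theorems are due to Jaming and Mayeli. Our proofs simplify
theirs in three places.
\begin{itemize}
\item The criterion is proved in \cite{JM} by separating exponentials and
propagating phases along an auxiliary graph. We inspect the diagonal of one
eigenvector of $\ad_H$. The original argument is already short, and the lifted
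matrix appears in \cite[Example~2.6]{JM}; the chief gain here is the linear
conclusion $\cN(H)=\{0\}$.

\item Genericity is proved in \cite{JM} one condition at a time, using a
discriminant on symmetric tensors, a determinant of diagonal moments, and a
Krylov determinant at each vertex. Each needs its own asymptotic analysis. We
use one minor of the system \eqref{eq:N}, evaluated at one potential.

\item The eigenvector expansions and non-cancellation arguments of
\cite{JM,LG} are replaced by the parameter count of Lemma~\ref{lem:zeros}.
\end{itemize}

\section{The spectral criterion}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

Only the second of the two steps uses the spectral conditions.

\smallskip
\noindent{\bf Step 1.} \emph{Reduction to the linear system.}

\begin{lemma}\label{lem:lift}
Let $H$ be real symmetric and $T>0$. If $u_0,v_0$ are partners, then
$u_0u_0^*-v_0v_0^*\in\cN(H)$. Hence $H$ does Schr\"odinger phase retrieval if
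$\cN(H)=\{0\}$.
\end{lemma}

\begin{proof}
Put $X=u_0u_0^*-v_0v_0^*$. For each $j$, the function
\[
\bigl(e^{-itH}Xe^{itH}\bigr)_{jj}=|e^{-itH}u_0(j)|^2-|e^{-itH}v_0(j)|^2
\]
vanishes on $[0,T]$, and its $m$-th derivative at $t=0$ is
$(-i)^m(\ad_H^mX)_{jj}$. Thus $X\in\cN(H)$. If $X=0$, then $u_0$ and $v_0$ have
the same span and the same norm, so they are trivial partners.
\end{proof}

\noindent{\bf Step 2.} \emph{The system has only the zero solution.}

\smallskip
Suppose that $\cN(H)\neq\{0\}$. By its definition, $\cN(H)$ is invariant under
$\ad_H$, so it contains an eigenvector $X$ of $\ad_H$. Taking $m=0$ in
\eqref{eq:N} shows that the diagonal of $X$ is zero.

The matrices $\phi_k\phi_\ell^*$ form a basis of $M_n(\C)$, and
$\ad_H(\phi_k\phi_\ell^*)=(\lambda_k-\lambda_\ell)\phi_k\phi_\ell^*$. By $B_2$,
the differences $\lambda_k-\lambda_\ell$ with $k\neq\ell$ are nonzero and
pairwise distinct. Every eigenvector of $\ad_H$ therefore has one of the forms
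\begin{equation}\label{eq:forms}
X=c\,\phi_k\phi_\ell^*\quad(k\neq\ell,\ c\neq0),
\qquad\qquad
X=\sum_{k=1}^nc_k\,\phi_k\phi_k^*\quad(\text{some }c_k\neq0).
\end{equation}
In the first case $X_{jj}=c\,\phi_k(j)\phi_\ell(j)$ is nonzero for some $j$, by
(S). In the second case $X_{jj}=\sum_kc_k\phi_k(j)^2$ is nonzero for some $j$,
by (I). This contradiction gives $\cN(H)=\{0\}$, and Lemma~\ref{lem:lift}
completes the proof. \qed

\subsection{An example}

The space $\cN(H)$ can be computed without diagonalizing $H$.

\begin{example}[A single edge]
Let $G$ consist of two adjacent vertices, and put $d=Q(1)-Q(2)$. Then
\[
\ad_{H_Q}\begin{pmatrix}0&x\\y&0\end{pmatrix}
=\begin{pmatrix}x-y&dx\\-dy&y-x\end{pmatrix}.
\]
The equations with $m=1$ give $x=y$, and those with $m=2$ then give $dx=-dy$.
So $\cN(H_Q)=\{0\}$ when $Q(1)\neq Q(2)$, in agreement with
\cite[Example~2.5]{JM}.
\end{example}

\section{Generic and explicit diagonal potentials}

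Throughout this section, $G$ is connected.

\subsection{Genericity of Condition (S)}\label{sec:zeros}

An eigenpair determines the potential on the support of the eigenvector, while
a zero next to that support imposes a constraint in which the potential does
not appear. This leaves too few parameters to fill a set of positive measure.

\begin{lemma}\label{lem:zeros}
For almost every $Q\in\R^V$, no eigenvector of $H_Q$ has a zero coordinate. In
particular, $H_Q$ satisfies \textup{(S)} for almost every $Q$.
\end{lemma}

\begin{proof}
Suppose that $H_Q\phi=\lambda\phi$, where $\phi\neq0$ has a zero coordinate.
Passing to the real or imaginary part, we may take $\phi$ real. Let $W$ be its
support. Since $\emptyset\neq W\neq V$ and $G$ is connected, there are adjacent
vertices $a\in W$ and $b\notin W$. After rescaling $\phi$, we have
\begin{equation}\label{eq:constraint}
\sum_{j\in W,\ j\sim b}\phi(j)=0,\qquad \phi(a)=1,
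\end{equation}
the first identity being the eigenvalue equation at $b$. On $W$, the eigenvalue
equation reads
\begin{equation}\label{eq:solve}
Q(j)=\lambda-\frac{\Delta_G\phi(j)}{\phi(j)},\qquad j\in W.
\end{equation}

Now fix the triple $(W,a,b)$, and regard $\R^W$ as the space of vectors that
vanish off $W$. As $a\sim b$, the first equation of \eqref{eq:constraint}
defines a linear hyperplane of $\R^W$. The second equation excludes the origin,
so the solutions of \eqref{eq:constraint}, if there are any, form an affine
space of dimension $|W|-2$. Let $U$ be the relatively open subset of this space
on which $\phi(j)\neq0$ for all $j\in W$. Formula \eqref{eq:solve} expresses
$Q$ as a smooth function of
\[
\bigl(\phi,\ \lambda,\ Q|_{V\setminus W}\bigr)\in U\times\R\times\R^{V\setminus W}.
\]
This domain has dimension $(|W|-2)+1+(n-|W|)=n-1$, so its image in $\R^V$ has
measure zero. There are only finitely many triples $(W,a,b)$, and the lemma
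follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:generic}}\label{sec:proofgeneric}

We find one potential to which Theorem~\ref{thm:main} applies, and then let a
determinant do the rest.

\smallskip
\noindent{\bf Step 1.} \emph{One good potential.}

\smallskip
The matrix $D=\diag(3,3^2,\ldots,3^n)$ satisfies $B_2$, by uniqueness of
expansions in base $3$. It satisfies (I), because its eigenvectors are the
coordinate vectors. Both conditions ask that finitely many continuous functions
of the eigenvalues and of the projections $\phi_k\phi_k^*$ be nonzero. Hence
there is an $\varepsilon>0$ such that they hold for every real symmetric $H$
with $\|H-D\|<2\varepsilon$ in operator norm.

Fix $s>\|\Delta_G\|/\varepsilon$. Every $Q$ in the open cube
\[
|Q(j)-3^js|<\varepsilon s,\qquad j\in V,
\]
satisfies $\|s^{-1}H_Q-D\|<2\varepsilon$. Thus $s^{-1}H_Q$, and with it $H_Q$,
satisfies $B_2$ and (I). The cube has positive measure, so by
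Lemma~\ref{lem:zeros} it contains a potential $Q_0$ for which (S) holds as
well. Theorem~\ref{thm:main} gives $\cN(H_{Q_0})=\{0\}$.

\smallskip
\noindent{\bf Step 2.} \emph{From one potential to almost all.}

\smallskip
The space $\cN(H_Q)$ is defined by the linear equations
$(\ad_{H_Q}^mX)_{jj}=0$ in the $n^2$ entries of $X$. Their coefficients are
integer polynomials in $Q(1),\ldots,Q(n)$. At $Q=Q_0$ the only solution is
$X=0$, so we can select $n^2$ of the equations that are linearly independent at
$Q_0$. Let $P(Q)$ be the determinant of the selected equations. Then $P$ is an
integer polynomial with $P(Q_0)\neq0$. Whenever $P(Q)\neq0$, we have
$\cN(H_Q)=\{0\}$, and Lemma~\ref{lem:lift} applies for every $T>0$. \qed

\begin{remark}
The proof also works when $\Delta_G$ is replaced by any real symmetric matrix
$L$ whose nonzero off-diagonal entries, of either sign, form a connected graph.
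The sum in \eqref{eq:constraint} becomes $\sum_{j\in W}L_{bj}\phi(j)$, and $P$
then has real coefficients.
\end{remark}

\subsection{The three conditions and an explicit potential}\label{sec:explicit}

We did not need to know that $B_2$ and (I) are generic. This fact, proved in
\cite[Propositions~3.3 and~3.4]{JM}, follows from the same potential $Q_0$.

\begin{corollary}\label{cor:conditions}
Conditions $B_2$, \textup{(I)} and \textup{(S)} hold for $H_Q$ outside the zero
set of a nonzero integer polynomial in $Q$. In particular, they hold on every
connected graph with $n$ vertices for the potential
\[
Q(j)=\exp\bigl(2^{j/n}\bigr),\qquad j=1,\ldots,n.
\]
\end{corollary}

\begin{proof}
If (I) or (S) fails, then one of the matrices \eqref{eq:forms} has zero
diagonal. Being an eigenvector of $\ad_{H_Q}$, it lies in $\cN(H_Q)$, and so
$P(Q)=0$. Condition $B_2$ fails exactly at the zeros of
\[
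R(Q)=\prod_{\substack{(j,k,j',k')\in V^4\\ \{j,k\}\neq\{j',k'\}}}
(\lambda_j+\lambda_k-\lambda_{j'}-\lambda_{k'}).
\]
This is a symmetric integer polynomial in the eigenvalues of $H_Q$. It is
therefore an integer polynomial in the coefficients of the characteristic
polynomial, and hence in $Q$. Since $P(Q_0)R(Q_0)\neq0$, the product $PR$
proves the first claim.

The Lindemann--Weierstrass theorem \cite[Chapter~1]{Ba} states that the
exponentials of $\mathbb Q$-linearly independent algebraic numbers are
algebraically independent over $\mathbb Q$. It applies to
$2^{1/n},\ldots,2^{n/n}$, because $x^n-2$ is irreducible over $\mathbb Q$. So
$PR$ does not vanish at the stated potential.
\end{proof}

Algebraically independent potentials were used in the same way in
\cite[Proposition~2.5]{LG}.

\section{Obstructions}\label{sec:obstructions}

Two obstructions are described in \cite[Lemmas~4.1 and~4.4]{JM}: eigenvectors
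with disjoint supports, and eigenvectors with equal moduli. Under $B_2$ there
are no others. The rank argument below takes the place of the case analysis
carried out for one graph in \cite[Example~2.7]{JM}.

\begin{proposition}\label{prop:sharp}
Let $H$ be a real symmetric matrix satisfying $B_2$. Then $H$ does
Schr\"odinger phase retrieval if and only if \textup{(S)} holds and the $n$
vectors $\phi_k^2=\bigl(\phi_k(j)^2\bigr)_{j\in V}$ are pairwise distinct.
\end{proposition}

\begin{proof}
Let $p\neq q$. If $\phi_p,\phi_q$ have disjoint supports, then $\phi_p+\phi_q$
and $\phi_p-\phi_q$ are nontrivial partners. If $\phi_p^2=\phi_q^2$, then
$\phi_p$ and $\phi_q$ are nontrivial partners.

Conversely, assume (S), and let $u_0,v_0$ be nontrivial partners. Then
$X=u_0u_0^*-v_0v_0^*$ is a nonzero element of $\cN(H)$. Since $\ad_H$ is
diagonalizable, its invariant subspace $\cN(H)$ is spanned by eigenvectors, and
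(S) excludes the first form in \eqref{eq:forms}. Hence
$X=\sum_kc_k\phi_k\phi_k^*$. As $X$ has rank at most two and trace zero, we get
$X=c(\phi_p\phi_p^*-\phi_q\phi_q^*)$ with $c\neq0$ and $p\neq q$. The diagonal
of $X$ vanishes, so $\phi_p^2=\phi_q^2$.
\end{proof}

\section{Conclusion and future work}\label{sec:conclusion}

Both theorems follow from the equality $\cN(H)=\{0\}$, which shows that the
vertex probabilities determine even an arbitrary density matrix. The parameter
count is qualitative. It gives no lower bound on the coordinates of the
eigenvectors, and it does not decide whether a prescribed potential, such as
the one in \cite[Proposition~3.1]{JM}, is good. Path expansions remain useful
for such questions, and may be needed for stability estimates.

The case $Q=0$ also requires more than linear algebra on $\cN(H)$. For
$n\geq2$, the matrix with zeros on the diagonal and ones elsewhere commutes
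with $\Delta_G$, so $\cN(\Delta_G)\neq\{0\}$. Proposition~\ref{prop:sharp}
settles the Laplacians that satisfy $B_2$. For the others, one has to decide
whether $\cN(\Delta_G)$ contains a Hermitian matrix of rank two, and a
combinatorial answer to this question would be of interest.

\end{document}
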